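# ON THE RELAXATION–PENALIZATION OF VECTOR GENERALIZED SYSTEMS WITH UNBOUNDED DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector generalized systems in $\mathbf R^n$ whose domain need not be compact and whose function need not be bounded or uniformly Hölder. Two conditions at infinity are introduced, one on the slopes of the function and one on the normals to the domain. Under these conditions and an error bound on the penalty, a single finite weight removes all spurious solutions from any relaxation lying at bounded distance from the domain. In Vector Optimization with a linear error bound, the solution set is preserved under every relaxation. The condition on the domain is necessary for the class of convex quadratic criteria. The condition on the slopes is necessary for Variational Inequalities and for convex criteria, if linear criteria may be added. Applications are made to mixed–binary problems on unbounded polyhedra.

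*Key words.* Generalized systems, exact penalization, relaxation, unbounded domains, Vector Optimization, Vector Variational Inequalities.

## 1. Introduction

A difficult constraint can often be relaxed without altering the solutions of a problem, provided that a large enough penalty is added. Raghavachari [15] proved this for linear binary programs, and Giannessi and Niccolucci [8] for nonlinear ones; see [13, 14] for later results. Antoni and Giannessi [1] carried the principle over to vector generalized systems, which include Vector Optimization and Vector Variational Inequalities. Their theorems assume compact sets, a bounded function and a Hölder estimate.

The closest later result is the exact penalty principle of Ye [17], a vector form of that of Clarke [4], which Cheng and Mao [3] extended to cones without interior. It needs no compactness, but its global form asks for a Lipschitz estimate, in the order sense, with one constant for the whole domain. This excludes even convex quadratic criteria on an unbounded polyhedron. For one criterion, unbounded problems are treated in [2, 5, 9, 11], and there only one optimal value has to be protected. With several criteria, one weight must serve a solution set which may be unbounded, and along which the gradients may diverge.

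The purpose of this paper is to find what replaces compactness and the Lipschitz estimate. The answer consists of two conditions.

- If the gradients at points $w_k$ diverge in norm with limit direction $g$, then $\langle g,w_k\rangle\to+\infty$.
- If unit normals to the domain at points $z_k$ converge to $\nu$, then $\langle\nu,z_k\rangle$ is bounded below.

Neither condition restricts the rate of growth, and neither asks for convexity, coercivity or the existence of solutions.

In Sect. 2 we extend Theorems 1 and 2 of [1] under these conditions. For Variational Inequalities the second theorem needs a further assumption on the domain, which cannot simply be omitted. In Sect. 3 we show that the two conditions are necessary, in the sense of Corollary 1, and we verify them for concrete classes. Sect. 4 shows that the classical quadratic penalty is exact for feasible mixed–binary vector problems on arbitrary polyhedra, when the criteria are convex polynomials of degree at most four. To our knowledge this is new already for quadratic criteria.

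Some ideas come from elsewhere. The expansion in Lemma 1 is known, and is basic in the astral space of Dudík, Schapire and Telgarsky [6]. Limit directions of subgradients and normals at infinity are studied by Kim, Nguyen and Pham [12]; here each direction is paired with the sequence that produces it. For quadratic criteria and linear equations, our uniformity is akin to the weight–independent bounds for least squares in [7, 16].

We use the following notation. The norm is Euclidean, and $[x,y]$ is a segment. $C\ne\mathbf R^\ell$ is a convex cone in $\mathbf R^\ell$, and $e\in\operatorname{int}C$ is fixed. We write $u\ge v$ for $u-v\in\operatorname{cl}C$, so that $u\ge te$ with $t>0$ implies $u\in C$. By the *Pareto cones* we mean $\mathbf R^\ell_+\setminus\{0\}$ and $\operatorname{int}\mathbf R^\ell_+$, with $e=(1,\dots,1)$. The symbol $\partial$ denotes the Clarke subdifferential, which is the usual one for convex functions.

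## 2. Generalized systems

Let $R\subseteq\mathbf R^n$, $Z\subseteq X\subseteq\mathbf R^n$ and $F,\Phi:\mathbf R^n\times\mathbf R^n\to\mathbf R^\ell$. Put
$$K:=R\cap Z,\qquad Y:=R\cap X,\qquad \delta(y):=\operatorname{dist}(y,K).$$
Throughout, $K$ is non–empty and closed. Problem $\mathcal P$ asks for $y\in K$ such that no $x$ satisfies
$$F(x;y)\in C,\qquad x\in K. \tag{2.1}$$
For $\mu>0$, problem $\mathcal P(\mu)$ asks for $y\in Y$ such that no $x$ satisfies
$$F(x;y)+\mu\Phi(x;y)\in C,\qquad x\in Y. \tag{2.2}$$
The *distance penalty* is $\Phi(x;y)=(\delta(y)-\delta(x))e$.

A *field* $\mathcal G$ assigns a non–empty set $\mathcal G(w)\subseteq\mathbf R^n$ to each $w\in\mathbf R^n$. We put $\mathcal G(S):=\bigcup_{w\in S}\mathcal G(w)$. A unit vector $\nu$ is a (proximal) *normal* to $K$ at $z\in K$ if $\delta(z+\rho\nu)=\rho$ for some $\rho>0$. If $w\notin K$ and $z$ is a nearest point of $K$ to $w$, then $(w-z)/\delta(w)$ is a normal at $z$.

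**Definition 1.** A field $\mathcal G$ is *outward* if
$$g_k\in\mathcal G(w_k),\quad \|g_k\|\to\infty,\quad \frac{g_k}{\|g_k\|}\to g\quad\Longrightarrow\quad\langle g,w_k\rangle\to+\infty .$$

**Definition 2.** The set $K$ is *admissible* if, whenever $\nu_k$ is a normal to $K$ at $z_k$ and $\nu_k\to\nu$, the sequence $\langle\nu,z_k\rangle$ is bounded below.

Bounded fields are outward, and so are finite unions of outward fields. An outward field is bounded on bounded sets. Compact sets and $\mathbf R^n$ are admissible. Wider classes are given in Sect. 3.

We need three preliminary results.

**Lemma 1.** *Every sequence in $\mathbf R^n$ has a subsequence $(y_k)$ for which there are a subspace $W$, a convex cone $D$ (possibly empty) and reals $\sigma_k\to+\infty$ such that:*

(i) *$\mathbf R^n$ is the disjoint union of $W$, $D$ and $-D$, and $D+W\subseteq D$;*

(ii) *$\langle a,y_k\rangle$ is bounded for $a\in W$, and $\langle a,y_k\rangle/\sigma_k\to+\infty$ for $a\in D$.*

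*Proof.* If the sequence is unbounded, pass to a subsequence with $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to v_1$. Put $t^1_k:=\langle v_1,y_k\rangle$. The remainder $y_k-t_k^1v_1$ is orthogonal to $v_1$ and is $o(t_k^1)$. Repeat the step with the remainder until it is bounded. After $p\le n$ steps,
$$y_k=t_k^1v_1+\dots+t_k^pv_p+b_k,$$
where the $v_j$ are orthonormal, $(b_k)$ is bounded, $t_k^j\to+\infty$ and $t_k^{j+1}/t_k^j\to0$.

Let $W:=\{v_1,\dots,v_p\}^\perp$. Let $D$ consist of the $a\notin W$ whose first non–zero product $\langle a,v_j\rangle$ is positive. Take $\sigma_k:=\sqrt{t_k^p}$, or $\sigma_k:=k$ if $p=0$. Then (i) and (ii) hold. $\square$

The next lemma is the main step. In [1] an infeasible point is compared with its projection. Here it is first moved in a direction which descends along all large vectors of the field and does not lead far from $K$, and only then projected.

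**Lemma 2.** *Let $K$ be admissible, $\mathcal G$ outward and $r>0$. There is $c>0$ with the following property. Whenever $y\in\mathbf R^n$, $\tau>0$ and $\delta(y)\le\tau\le r$, some $x\in K$ satisfies*
$$\|x-y\|\le c\tau,\qquad \langle g,y-x\rangle\ge\tau(\|g\|-c)\quad\forall g\in\mathcal G([x,y]). \tag{2.3}$$

*Proof.* Otherwise there are $c_k\to+\infty$ and pairs $(y_k,\tau_k)$ as in the statement for which no $x\in K$ satisfies (2.3) with $c=c_k$. Pass to the subsequence of Lemma 1, and consider the convex sets
$$T_k:=\{y_k+v+b:\ v\in W^\perp,\ \|v\|\le\sigma_k,\ \|b\|\le2r\}.$$
If $w_k\in T_k$ along a subsequence, then $\langle a,w_k\rangle$ is bounded for $a\in W$, and tends to $\pm\infty$ for $a\in\pm D$. Define the compact sets
$$\Gamma:=\bigcap_{j\ge1}\operatorname{cl}\{g/\|g\|:\ g\in\mathcal G(T_k),\ k\ge j,\ \|g\|\ge j\},$$
$$N:=\bigcap_{j\ge1}\operatorname{cl}\{\nu:\ \nu\text{ is a normal to }K\text{ at a point of }K\cap T_k,\ k\ge j\}.$$
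Definitions 1 and 2 give $\Gamma\subseteq D$ and $N\subseteq W\cup D$.

We claim that some $h\in W^\perp$ satisfies
$$\langle g,h\rangle\ge4\quad\forall g\in\Gamma,\qquad\qquad\langle\nu,h\rangle>-1\quad\forall\nu\in N. \tag{2.4}$$
If $\Gamma=\emptyset$, take $h=0$. Otherwise the compact convex set
$$S:=\operatorname{conv}\Gamma+4\operatorname{conv}(N\cup\{0\})$$
lies in $D$, and hence does not meet $W$. By strict separation, some $h\in W^\perp$ has positive product with every element of $S$. Since $\Gamma\subseteq S$, we can scale $h$ so that $\min_{g\in\Gamma}\langle g,h\rangle=4$. Then $4+4\langle\nu,h\rangle>0$ for $\nu\in N$, and (2.4) holds.

It follows that there is $M$ such that, for all large $k$,
$$\langle g,h\rangle\ge3\|g\|-M\quad\forall g\in\mathcal G(T_k), \tag{2.5}$$
$$\langle\nu,h\rangle>-1\quad\text{for every normal }\nu\text{ at a point of }K\cap T_k. \tag{2.6}$$
Indeed, a failure of (2.5) yields $k_j\to\infty$ and $g_j\in\mathcal G(T_{k_j})$ with $\langle g_j,h\rangle<3\|g_j\|-j$. Then $\|g_j\|\to\infty$, and a limit direction $g\in\Gamma$ has $\langle g,h\rangle\le3$, against (2.4). A failure of (2.6) for infinitely many $k$ yields $\nu\in N$ with $\langle\nu,h\rangle\le-1$, again against (2.4).

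Fix $k$ so large that (2.5) and (2.6) hold, $\sigma_k\ge r\|h\|$ and $c_k\ge\max\{M,\|h\|+2\}$. Put $w(s):=y_k-sh$. Let $s_0$ be the largest $s\in[0,\tau_k]$ such that
$$\delta(w(s))\le\tau_k+s; \tag{2.7}$$
note that $s=0$ satisfies this inequality.

Suppose $s_0<\tau_k$. By continuity $\delta(w(s_0))=\tau_k+s_0\in\,]0,2r]$, so a nearest point $z\in K$ to $w(s_0)$ lies in $T_k$. By (2.6), the derivative of $s\mapsto\|w(s)-z\|$ at $s_0$ is less than $1$. Hence (2.7) holds slightly beyond $s_0$, which is impossible. Thus $s_0=\tau_k$.

Let $x\in K$ be nearest to $w(\tau_k)$. Then $y_k-x=\tau_kh+b$ with $\|b\|\le2\tau_k$. Therefore $\|x-y_k\|\le c_k\tau_k$ and $[x,y_k]\subseteq T_k$. For $g\in\mathcal G([x,y_k])$, inequality (2.5) gives
$$\langle g,y_k-x\rangle\ge\tau_k(3\|g\|-M)-2\tau_k\|g\|\ge\tau_k(\|g\|-c_k).$$
This contradicts the choice of $(y_k,\tau_k)$. $\square$

**Lemma 3.** *Let $K$ be admissible and $\mathcal G$ outward. There is $c_1>0$ such that, for every $y\notin K$, some $x\in\mathbf R^n$ satisfies*
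$$\delta(y)-\delta(x)\ge\min\{\delta(y),\tfrac12\},\qquad\langle g,y-x\rangle\ge-c_1(\delta(y)-\delta(x))\quad\forall g\in\mathcal G([x,y]).$$

*Proof.* Let $\mathcal N(w)$ be the set of vectors $w-z$, with $z\in K$ nearest to $w$. This field is outward. Indeed, let $\|w_k-z_k\|\to\infty$, and let the normals $\nu_k:=(w_k-z_k)/\|w_k-z_k\|$ tend to $\nu$. Admissibility gives
$$\langle\nu,w_k\rangle=\langle\nu,z_k\rangle+\|w_k-z_k\|\langle\nu,\nu_k\rangle\to+\infty .$$

Apply Lemma 2 to the set $\mathbf R^n$ and the field $\mathcal G\cup\mathcal N$, with $\tau=r=1$. Let $c$ be its constant, and let $x$ correspond to $y$. Suppose $\delta(y)>(c+1)^2$, and let $z\in K$ be nearest to $y$. Using (2.3) with $g=y-z$, we find
$$\delta(x)^2\le\|x-z\|^2\le\delta(y)^2-2(\delta(y)-c)+c^2\le(\delta(y)-\tfrac12)^2 .$$
Moreover, $\langle g,y-x\rangle\ge-c\ge-2c(\delta(y)-\delta(x))$ for $g\in\mathcal G([x,y])$.

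If instead $0<\delta(y)\le(c+1)^2$, apply Lemma 2 to $K$ and $\mathcal G$, with $r=(c+1)^2$ and $\tau=\delta(y)$. It gives $x\in K$ and a constant $c'$ independent of $y$. Take $c_1:=\max\{2c,c'\}$. $\square$

Given an outward field $\mathcal G$ and reals $L\ge0$, $\alpha\in\,]0,1]$, put
$$m(x;y):=\inf\{\langle g,y-x\rangle:\ g\in\mathcal G([x,y])\}-L\|x-y\|^\alpha . \tag{2.8}$$

**Theorem 1.** *Let $K$ be admissible, let $m$ be given by (2.8) with an outward field, and assume:*

(H$_1$) *$F(x;y)\ge m(x;y)\,e$ for all $x,y\in\mathbf R^n$;*

(H$_2$) *$\Phi=0$ on $K\times K$, and there is $\varepsilon>0$ with $\Phi(x;y)\ge\varepsilon\delta(y)^\alpha e$ for $x\in K$, $y\in Y\setminus K$.*

*Assume also one of the following:*

(a) *$\delta$ is bounded on $Y$;*

(b) *$L=0$, $\alpha=1$, and $F(x;y)=f(y)-f(x)$ for some $f:\mathbf R^n\to\mathbf R^\ell$;*

(c) *$L=0$, $\alpha=1$, $Y=\mathbf R^n$, and $\Phi$ is the distance penalty.*

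*Then there is $\mu_1$ such that, for all $\mu>\mu_1$, every solution of $\mathcal P(\mu)$ solves $\mathcal P$.*

*Proof.* Since $\Phi=0$ on $K\times K$, a solution of $\mathcal P(\mu)$ which lies in $K$ solves $\mathcal P$. It is therefore enough to make (2.2) solvable for every $y\in Y\setminus K$.

(a) Let $r>0$ bound $\delta$ on $Y$, and apply Lemma 2 with $\tau=\delta(y)$. It gives $x\in K$ with
$$m(x;y)\ge-c_2\,\delta(y)^\alpha,\qquad c_2:=cr^{1-\alpha}+Lc^\alpha . \tag{2.9}$$
Hence $F(x;y)+\mu\Phi(x;y)\ge(\mu\varepsilon-c_2)\delta(y)^\alpha e$. Take $\mu_1:=c_2/\varepsilon$.

(b) Starting from $y$, apply Lemma 3 repeatedly. After finitely many steps we reach a point $x\in K$. Adding the inequalities (H$_1$) for these steps gives $f(y)-f(x)\ge-c_1\delta(y)e$. Take $\mu_1:=c_1/\varepsilon$.

(c) The point $x$ of Lemma 3 satisfies
$$F(x;y)+\mu\Phi(x;y)\ge(\mu-c_1)(\delta(y)-\delta(x))e,\qquad \delta(y)-\delta(x)>0.$$
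Take $\mu_1:=c_1$. $\square$

**Remark 1.** Choose $\Lambda\subset\mathbf R^\ell$ so that $\langle\lambda,e\rangle=1$ on $\Lambda$ and
$$\operatorname{cl}C=\{u:\langle\lambda,u\rangle\ge0\ \ \forall\lambda\in\Lambda\}.$$
For a Pareto cone, take the coordinate vectors. The inequality (H$_1$) holds with $L=0$ in the following cases.

- *Vector Optimization.* Here $F(x;y)=f(y)-f(x)$ with $f$ locally Lipschitz, and $\mathcal G(w)=\bigcup_{\lambda\in\Lambda}\partial\langle\lambda,f\rangle(w)$. Indeed, by Lebourg's theorem [4, Th. 2.3.7], a locally Lipschitz scalar function $\psi$ satisfies $\psi(y)-\psi(x)=\langle g,y-x\rangle$ for some $g\in\partial\psi([x,y])$.
- *Vector Variational Inequalities.* Here $F(x;y)=G(y)(y-x)$ (Stampacchia type) or $F(x;y)=G(x)(y-x)$ (Minty type), with $G:\mathbf R^n\to\mathbf R^{\ell\times n}$, and
$$\mathcal G(w)=\{G(w)^T\lambda:\lambda\in\Lambda\}. \tag{2.10}$$

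For a Pareto cone, outwardness is thus checked one criterion at a time.

**Remark 2.** If $\mathcal G$ is bounded, Lemma 2 holds for every closed $K$, with $x$ a projection $p(y)$ of $y$ on $K$. In particular, for $\mathcal G\equiv\{0\}$ the proof of (a) uses the two inequalities only at the pairs $(p(y),y)$, and works for every $\alpha>0$. For compact sets, the hypotheses of Theorem 1 of [1], written with the projection on $K$, give these inequalities. In this way that theorem is recovered.

In [1] the projection is taken on $Z$. For finite $Z$ this makes no difference near $K$. For infinite $Z$ the change is needed, as Example 1 shows. Example 2 shows that the projection no longer suffices when $\mathcal G$ is unbounded.

**Example 1.** Let $X=[0,1]^2$, $Z=[0,1]\times\{0\}$, $R=\{x:x_2\ge x_1^2\}$ and $C=\,]0,+\infty[$. Let $F(x;y)=x_1-y_1$ and $\Phi(x;y)=y_2-x_2$. The hypotheses printed in [1, Theorem 1] hold with $\alpha=1$, and $K=\{0\}$. However, for every $\mu\ge1/2$ the point $(1/(2\mu),1/(4\mu^2))$ solves $\mathcal P(\mu)$.

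**Example 2.** Let $K=\{0,1\}\times\mathbf R$, $f(b,v)=(-v,(v-b)^2)$ and $C=\mathbf R^2_+\setminus\{0\}$. The solutions of the vector minimum problem are the points $(1,v)$ with $v\ge1$, along which $\nabla f_2$ is unbounded. Take $y=(t,v)$ with $0<t<1/2$. The second component of $F(p(y);y)$ is $t^2-2tv$, which is unbounded below in $v$. The point $x=(0,v-t)$ gives instead $F(x;y)=(-t,0)$.

We now turn to the opposite inclusion.

**Theorem 2.** *Let $\alpha\in\,]0,1]$ and $\varepsilon>0$. Assume that $\Phi=0$ on $K\times K$, and that $-\Phi(x;y)\ge\varepsilon\delta(x)^\alpha e$ for $x\in Y\setminus K$, $y\in K$. Assume also one of the following.*

(H$_3$) *$K$ is admissible, $m$ is given by (2.8) with an outward field, and*
$$F(x';y)-F(x;y)\ge m(x';x)\,e\qquad\forall x,x'\in\mathbf R^n,\ \forall y\in K.$$
*Moreover, either $\delta$ is bounded on $Y$, or $L=0$ and $\alpha=1$.*

(H$_4$) *$F(x;y)=G(y)(y-x)$, the field (2.10) is outward, and $\alpha=1$. Moreover, $K=Q+K_0$, where $Q$ is compact and $K_0$ is closed, convex and admissible.*

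*Then there is $\mu_2$ such that, for all $\mu>\mu_2$, every solution of $\mathcal P$ solves $\mathcal P(\mu)$.*

*Proof.* We first find $c_3$ such that, for all $y\in K$ and $x\in Y\setminus K$, there are $x'\in K$ and $\theta>0$ with
$$\theta F(x';y)\ge F(x;y)-c_3\,\delta(x)^\alpha e. \tag{2.11}$$
Under (H$_3$) take $\theta=1$. If $\delta$ is bounded on $Y$, use (2.9) at the point $x$. If $L=0$ and $\alpha=1$, apply Lemma 3 repeatedly from $x$ until $K$ is reached, and add the inequalities of (H$_3$).

Under (H$_4$) put $\rho:=\max_{q\in Q}\|q\|$, so that $\operatorname{dist}(y,K_0)\le\rho$. Apply Lemma 2 to $K_0$ with $\tau=r=\rho+1$. It gives $\hat z\in K_0$ and a constant $c_3$, independent of $y$, with
$$\langle g,y-\hat z\rangle\ge(\rho+1)\|g\|-c_3\qquad\forall g\in\mathcal G(y).$$
Let $t:=\delta(x)$, and let $q+z$ be a nearest point of $K$ to $x$, with $q\in Q$ and $z\in K_0$. By convexity of $K_0$,
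$$x':=q+\frac{z+t\hat z}{1+t}\in K.$$
The vector $u:=(1+t)(y-x')-(y-x)$ equals $(x-q-z)+t(y-\hat z-q)$. Hence, for $g\in\mathcal G(y)$,
$$\langle g,u\rangle\ge-t\|g\|+t(\|g\|-c_3)=-c_3t .$$
Thus $G(y)u\ge-c_3te$, which is (2.11) with $\theta=1+t$.

Now let $y$ solve $\mathcal P$, let $\mu>\mu_2:=c_3/\varepsilon$, and suppose that $x$ satisfies (2.2). Since $\Phi=0$ on $K\times K$, we have $x\notin K$. Therefore $F(x;y)\ge\mu\varepsilon\delta(x)^\alpha e$. By (2.11), $F(x';y)\in C$ for some $x'\in K$, a contradiction. $\square$

For $F(x;y)=f(y)-f(x)$ the inequalities in (H$_1$) and (H$_3$) coincide. So let $K$ be admissible, let the field of Remark 1 be outward, and let $\Phi(x;y)=(\varphi(y)-\varphi(x))e$, where $\varphi=0$ on $K$ and $\varphi\ge\varepsilon\delta$ on $Y$. Then $\mathcal P$ and $\mathcal P(\mu)$ have the same solutions for large $\mu$, whatever the relaxation.

For Variational Inequalities, the form of $K$ in (H$_4$) cannot be replaced by admissibility alone.

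**Example 3.** Let $Y=\mathbf R^3$, $K=\{0\}\cup(\mathbf R^2\times\{1\})$ and $C=\operatorname{int}\mathbf R^2_+$, with the distance penalty. Let $G(y)$ have rows $(2y_1,-1,0)$ and $(0,0,1)$. The rows are outward and $K$ is admissible, by Propositions 1 and 2 below. Each $y=(k,2k^2,1)$ solves $\mathcal P$, because $F(x;y)$ has a zero component for every $x\in K$. For $x=(-t,0,0)$ with $0<t<\min\{1,1/\mu\}$,
$$F(x;y)+\mu\Phi(x;y)=((2k-\mu)t,\ 1-\mu t).$$
So $y$ does not solve $\mathcal P(\mu)$ when $2k>\mu$.

## 3. Outward fields and admissible sets

We show first that the two conditions are forced by the conclusion of Theorem 1.

**Theorem 3.** *Let $Y=\mathbf R^n$, let $C$ be a Pareto cone, and let $\Phi$ be the distance penalty. Suppose that $F(y;y)=0$ for all $y$, and that the components of $F$ include the $2n$ functions $\pm(y_j-x_j)$ and a function $F_0$ of one of the forms*
$$F_0(x;y)=\langle G_0(y),y-x\rangle,\qquad\quad F_0(x;y)=f_0(y)-f_0(x)\ \text{ with } f_0:\mathbf R^n\to\mathbf R\text{ convex}.$$

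(i) *If $G_0$, respectively $\partial f_0$, is not outward, there is a half–space $K$ such that $\mathcal P(\mu)$ has a solution outside $K$ for every $\mu>0$.*

(ii) *If $K$ is not admissible, there is a unit vector $\nu$ such that, for $f_0=\frac12\langle\nu,\cdot\rangle^2$ and for $G_0=\nabla f_0$, problem $\mathcal P(\mu)$ has a solution outside $K$ for every $\mu>0$.*

*Proof.* Let $\mu>0$ and $\kappa:=\mu\sqrt n$. Given $y$, let $g=G_0(y)$ or $g\in\partial f_0(y)$, so that $F_0(x;y)\le\langle g,y-x\rangle$. Suppose that $x$ satisfies (2.2), and put $\tau:=\delta(y)-\delta(x)$. Since $0\notin C$, we have $x\ne y$. The listed components then give
$$0<\tau\le\delta(y),\qquad\|x-y\|\le\kappa\tau,\qquad\langle g,x-y\rangle\le\mu\tau. \tag{3.1}$$
In each case we find $y\notin K$ and $g$ for which (3.1) is impossible.

(i) There are points $y_k$, corresponding vectors $g_k$, and a real $\beta$ with
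$$\|g_k\|\to\infty,\qquad g_k/\|g_k\|\to\bar g,\qquad\langle\bar g,y_k\rangle<\beta.$$
Let $K:=\{x:\langle\bar g,x\rangle\ge\beta\}$, which does not depend on $\mu$. We have $\delta(x)\ge\beta-\langle\bar g,x\rangle$, with equality at $y_k$. Thus (3.1) at $y=y_k$ gives $\tau\le\langle\bar g,x-y_k\rangle$, and so
$$\mu\tau\ge\langle g_k,x-y_k\rangle\ge\|g_k\|\Big(1-\kappa\Big\|\frac{g_k}{\|g_k\|}-\bar g\Big\|\Big)\tau .$$
This is impossible for large $k$.

(ii) There are normals $\nu_k\to\nu$ at points $z_k\in K$ with $\langle\nu,z_k\rangle\to-\infty$. Choose $\rho_k>0$ so that $a_k:=z_k+\rho_k\nu_k$ has $\delta(a_k)=\rho_k$. For $k\ge2$ put
$$t_k:=\min\{1,\rho_k\}/k,\qquad s_k:=\rho_k-t_k,\qquad y_k:=z_k+t_k\nu_k .$$
Since $\delta(x)\ge\rho_k-\|x-a_k\|$ for all $x$, we have $\delta(y_k)=t_k$. Suppose (3.1) holds at $y=y_k$. Using $\|x-a_k\|\le(\|x-a_k\|^2+s_k^2)/(2s_k)$, we get
$$\begin{aligned}\tau\le\|x-a_k\|-s_k&\le\langle\nu_k,y_k-x\rangle+\frac{\|x-y_k\|^2}{2s_k}\\&\le\langle\nu,y_k-x\rangle+\Big(\kappa\|\nu_k-\nu\|+\frac{\kappa^2t_k}{2s_k}\Big)\tau .\end{aligned}$$
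The last bracket tends to $0$, so $\langle\nu,y_k-x\rangle\ge\tau/2$ for large $k$. Here $g=\langle\nu,y_k\rangle\nu$ and $\langle\nu,y_k\rangle\to-\infty$. Hence, for large $k$,
$$\langle g,x-y_k\rangle\ge|\langle\nu,y_k\rangle|\,\tau/2>\mu\tau,$$
against (3.1). $\square$

Call a problem *exactly penalizable* if, for $Y=\mathbf R^n$ and the distance penalty, $\mathcal P$ and $\mathcal P(\mu)$ have the same solutions for all large $\mu$. A *linear criterion* is a component of $F$ of the form $\langle a,y-x\rangle$.

**Corollary 1.** *Consider Pareto cones.*

(i) *$K$ is admissible if and only if every vector minimum problem on $K$ whose criteria are convex polynomials of degree at most $2$ is exactly penalizable.*

(ii) *All rows of an operator $G$ are outward if and only if its Vector Variational Inequality of Stampacchia type is exactly penalizable on every non–empty polyhedron, after the addition of any finite set of linear criteria. The same equivalence holds for the vector minimum problem of convex functions $f_i:\mathbf R^n\to\mathbf R$, with the fields $\partial f_i$ in place of the rows.*

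*Proof.* Necessity of the conditions is Theorem 3. Sufficiency follows from Theorems 1 and 2 and Remark 1, because gradients of convex quadratics are outward and polyhedra are admissible, by the next two propositions. $\square$

A square matrix $M$ is *positive semidefinite plus* if $\langle Mw,w\rangle>0$ whenever $Mw\ne0$. This includes the symmetric positive semidefinite matrices and the positive definite ones, symmetric or not.

**Proposition 1.**

(i) *A sum of two outward fields is outward.*

(ii) *Let $B\in\mathbf R^{p\times n}$, and let $H:\mathbf R^p\to\mathbf R^p$ be bounded on bounded sets. Suppose that, for some $\gamma>0$, $\langle H(u),u\rangle\ge\gamma\|H(u)\|\|u\|$ whenever $\|u\|$ is large. Then $w\mapsto B^TH(Bw)$ is outward.*

(iii) *The map $w\mapsto Mw+q$ is outward if and only if $M$ is positive semidefinite plus.*

(iv) *The field $\partial\psi$ is outward if $\psi$ is a finite sum of functions of the following kinds:*

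- *globally Lipschitz functions;*
- *functions $\chi(\langle a,\cdot\rangle)$ with $\chi:\mathbf R\to\mathbf R$ convex;*
- *functions $P(B\,\cdot)$, where $P$ is a polynomial with positive definite leading form;*
- *convex polynomials of degree at most $4$.*

*Proof.* (i) Let $g'_k$ and $g''_k$ belong to the two fields at $w_k$, and let $g'_k+g''_k$ diverge with limit direction $g$. Put $s_k:=\|g'_k\|+\|g''_k\|$. Every subsequence has a further one along which $g'_k/s_k\to a'$ and $g''_k/s_k\to a''$, with $a',a''$ not both zero. The product of $w_k$ with each non–zero one of these vectors tends to $+\infty$. Hence $\langle a'+a'',w_k\rangle\to+\infty$. In particular $a'+a''\ne0$, so $g$ is a positive multiple of it.

(ii) Let $B^TH(u_k)$ diverge with limit direction $g$, where $u_k=Bw_k$. Then $\|u_k\|\to\infty$. Every subsequence has a further one along which $u_k/\|u_k\|\to u$ and $H(u_k)/\|H(u_k)\|\to\eta$. We have $\langle\eta,u\rangle\ge\gamma$, so
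$$\langle B^T\eta,w_k\rangle=\langle\eta,u_k\rangle\to+\infty .$$
Thus $B^T\eta\ne0$, and $g$ is a positive multiple of it.

(iii) For necessity, take $w_k=kw$ with $Mw\neq 0$. Conversely, let $M$ be positive semidefinite plus. Then $M+M^T$ is positive semidefinite, so $Mw=0$ implies $(M+M^T)w=0$, and hence $M^Tw=0$. Thus $M$ maps $(\ker M)^\perp$ into itself, and it is positive definite there. Apply (ii), with $B$ the orthogonal projection onto this subspace written in an orthonormal basis, and then (i).

(iv) By (i) and the rule $\partial(\psi_1+\psi_2)\subseteq\partial\psi_1+\partial\psi_2$ [4, Prop. 2.3.3], each kind may be treated separately. The first gives a bounded field. For the second, the slopes of $\chi$ can tend to $\pm\infty$ only if its argument tends to $\pm\infty$, with the same sign. The third follows from (ii) and Euler's identity.

For the fourth, write $\psi=\psi_4+\dots+\psi_0$ as a sum of homogeneous parts. The form $\psi_4(w)=\lim_{t\to\infty}t^{-4}\psi(tw)$ is convex and even. Hence it is non–negative, its zero set is a subspace $V$, and it is invariant under translations along $V$. For $v\in V$, therefore,
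$$\nabla^2\psi(tv)=\nabla^2\psi(0)+t\,\nabla^2\psi_3(v)\qquad\forall t\in\mathbf R .$$
Convexity forces $\nabla^2\psi_3(v)=0$. By the symmetry of third derivatives, $\psi_3$ is then invariant along $V$ as well. So $\psi_4+\psi_3$ is zero or of the third kind. The rest of $\psi$ is a convex quadratic, covered by (iii). $\square$

**Proposition 2.**

(i) *A finite union of admissible sets is admissible. So is $Q+K_0$, if $Q\neq\emptyset$ is compact and $K_0$ is admissible.*

(ii) *Let $K$ be defined by finitely many inequalities $q_i\le0$, where the $q_i$ are convex polynomials of degree at most $2$. Suppose that some point of $K$ satisfies all the non–affine ones strictly. Then $K$ is admissible. In particular, every non–empty polyhedron is admissible.*

*Proof.* (i) A normal to a set at $z$ is a normal at $z$ to every closed subset containing $z$. This proves the first claim. It also shows that a normal to $Q+K_0$ at $q+z$ is a normal to $K_0$ at $z$, which proves the second.

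(ii) Suppose that normals $\nu_k\to\nu$ at points $z_k$ satisfy $\langle\nu,z_k\rangle\to-\infty$. Apply Lemma 1 to $(z_k)$, so that $\nu\in-D$. We may assume that the active constraints do not depend on $k$. We may also assume that each active gradient $\nabla q_i(z_k)$ either is bounded or diverges with a limit direction $g_i$. In the latter case $g_i\in D$, by Proposition 1(iii).

Write $q_i(z)=\langle M_iz,z\rangle+\langle a_i,z\rangle+\beta_i$ with $M_i$ symmetric. If an active gradient is bounded, then so are $M_iz_k$ and $\langle M_iz_k,z_k\rangle$. Since $q_i(z_k)=0$, the sequence $\langle a_i,z_k\rangle$ is bounded too. Thus $a_i$ and the range of $M_i$ lie in $W$, and $\nabla q_i(z_k)\in W$ for all $k$.

The Karush–Kuhn–Tucker theorem now gives
$$\nu_k=w_k+\sum_i s_{ik}\frac{\nabla q_i(z_k)}{\|\nabla q_i(z_k)\|},\qquad w_k\in W,\quad s_{ik}\ge0,$$
where the sum runs over the divergent active gradients. Choose $h\in W^\perp$ with all $\langle g_i,h\rangle>0$, by separating $\operatorname{conv}\{g_i\}$ from $W$. Taking the product with $h$ shows that the $s_{ik}$ are bounded. In the limit $\nu\in W\cup D$, a contradiction. $\square$

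Convexity alone does not give either condition.

**Example 4.** The cone $\{z\in\mathbf R^3:z_3\ge(z_1^2+z_2^2)^{1/2}\}$ is not admissible. Take
$$z_k=k^3(\cos\tfrac1k,\sin\tfrac1k,1),\qquad\nu_k=(\cos\tfrac1k,\sin\tfrac1k,-1)/\sqrt2 .$$
Then $\langle\nu,z_k\rangle=k^3(\cos\frac1k-1)/\sqrt2\to-\infty$. No unbounded subset of $\mathbf Z^n$ is admissible either, since every unit vector is a normal at each of its points.

**Example 5.** On $\mathbf R^2\times\mathbf R^2$ let
$$\psi(u,v):=\langle u,v\rangle^4+\|u\|^8\|v\|^2+4\|u\|^{12}+4\|v\|^6 .$$
Put $a=\|u\|$ and $b=\|v\|$. The second derivative of $\psi$ in a direction $(\xi,\eta)$ is at least $A\|\xi\|^2+B\|\eta\|^2-2E\|\xi\|\|\eta\|$, where
$$A=8a^6b^2+48a^{10},\qquad B=2a^8+24b^4,\qquad E=4a^3b^3+16a^7b .$$
Since
$$AB-E^2=176a^6b^6+a^{10}(1024b^4-240a^4b^2+96a^8)\ge0,$$
$\psi$ is convex. At $u=(0,k^6)$, $v=(k^{14},k^{13})$ we have $\partial\psi/\partial u_1=4k^{71}$, while the other partial derivatives are $O(k^{70})$. The limit direction is the first coordinate vector, and it is orthogonal to all these points. So $\nabla\psi$ is not outward. By Corollary 1, exact penalization can fail on a half–space for convex polynomial criteria of degree $12$.

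## 4. Mixed–binary vector optimization and variational inequalities

Let $R$ be any polyhedron, $1\le p\le n$, and
$$Z=\{0,1\}^p\times\mathbf R^{n-p},\qquad X=[0,1]^p\times\mathbf R^{n-p},\qquad K=R\cap Z\ne\emptyset . \tag{4.1}$$
Let $C$ be a Pareto cone, and take the classical penalty
$$\Phi(x;y)=(\varphi(y)-\varphi(x))e,\qquad\varphi(x):=\sum_{j=1}^px_j(1-x_j). \tag{4.2}$$

**Theorem 4.** *In the case (4.1)–(4.2), suppose that one of the following holds:*

(a) *$F(x;y)=f(y)-f(x)$, where $f$ is locally Lipschitz and every $\partial f_i$ is outward;*

(b) *$F(x;y)=G(y)(y-x)$, where every row of $G$ is outward.*

*Then $\mathcal P$ and $\mathcal P(\mu)$ have the same solutions for all large $\mu$.*

*Proof.* Let $\pi$ be the projection on the first $p$ coordinates, and let $K_0$ be the recession cone of the polyhedron $Y$. Since $\pi K_0=\{0\}$, every non–empty slice
$$Y_b:=\{x\in Y:\pi x=b\},\qquad b\in\{0,1\}^p,$$
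has recession cone $K_0$. A polyhedron is the sum of a polytope and its recession cone. Hence $K=Q+K_0$ and $Y=Q'+K_0$ with $Q,Q'$ compact. Consequently $K$ is admissible and $\delta$ is bounded on $Y$.

It remains to prove $\varphi\ge\varepsilon\delta$ on $Y$; the argument is standard (compare [13]). Given $y\in Y$, round $\pi y$ to a nearest binary vector $b$. Then $\|\pi y-b\|\le2\varphi(y)$.

Suppose $Y_b\ne\emptyset$. By Hoffman's theorem [10], the distance to a non–empty polyhedron is at most a constant times the violation of its defining linear system. Thus $\delta(y)\le H_b\|\pi y-b\|\le2H_b\varphi(y)$, with $H_b$ independent of $y$.

Suppose $Y_b=\emptyset$. Then $b$ has positive distance from the closed set $\pi Y$. So $\varphi(y)$ is bounded below by a positive constant, while $\delta(y)$ is bounded above.

There are finitely many $b$, and the estimate follows. Now apply Remark 1, Theorem 1(a) and Theorem 2, with (H$_3$) in case (a) and (H$_4$) in case (b). $\square$

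Together with Proposition 1, this extends the equivalence statements of Corollaries 1 and 2 of [1] to polyhedra with unbounded continuous variables.

**Corollary 2.** *In the case (4.1)–(4.2), let each $f_i$ be a sum as in Proposition 1(iv), for instance a convex polynomial of degree at most $4$. For all large $\mu$, the problems*
$$\min\nolimits_C f(x),\ \ x\in R\cap Z,\qquad\text{and}\qquad\min\nolimits_C\,[f(x)+\mu\varphi(x)e],\ \ x\in R\cap X,$$
*have the same vector minimum points.*

**Corollary 3.** *In the case (4.1)–(4.2), let the $i$–th row of $G(y)$ be $M_iy+q_i(y)$, where $M_i$ is positive semidefinite plus and $q_i$ is bounded. For all large $\mu$, the Vector Variational Inequality of Stampacchia type on $R\cap Z$ has the same solutions as its penalized relaxation on $R\cap X$.*

The solution sets in these corollaries may be unbounded or empty, and the data need not be rational.

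## 5. Further developments

Lemma 2 is proved by contradiction, so it gives no numerical value for the weights. Explicit bounds, at least for quadratic criteria, would be useful in computation.

Corollary 1 characterizes the domains and the criteria for which exactness holds throughout a class of problems. An individual problem may be exactly penalizable although one of the two conditions fails. For non–convex criteria we have proved only that outwardness is sufficient.

Every convex polynomial of degree at most $4$ has an outward gradient, while Example 5 has degree $12$. We have not determined the least degree at which the property can fail.

Finally, Theorem 1 covers Variational Inequalities of both types, whereas (H$_4$) concerns only the Stampacchia type. An analogous result for the Minty type remains to be found.
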